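# How Many Subgradients Does It Take to Follow the Trajectory of Centers?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Ozevin gave a path following method for convex programs with a spherical constraint, with an iteration bound that is finite but may be exponential. We determine how many subgradient evaluations are needed to follow the trajectory of centers of such a program, with $n$ variables and $m$ constraints, within $\nu$ in potential and down to relative accuracy $\epsilon$.

Suppose that the functions may be evaluated anywhere, $m/\nu$ exceeds an absolute constant, and the first level set is not too small. Then the answer is $\Theta(n\sqrt{m/\nu}\,\ln(1/\epsilon))$, with no smoothness assumption. We also find the exact order for every prescribed sequence of levels.

If every evaluation must itself be made within $\nu$ of the trajectory, the answer is a power of $1/\epsilon$. For a well centered start, bounded problem constants, $n$ at least a constant multiple of $\ln(m/\nu)$, and sufficiently small $\nu$ and $\epsilon$, it is $\Theta(\sqrt m\,(m/(\nu\epsilon))^{1/p})$. Here $p=1$ for Lipschitz functions and $p=2$ for functions of bounded curvature. Our algorithms are deterministic, and the lower bounds hold for randomized algorithms.

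**Key Words:** Convex Programming, Method of Centers, Nonsmooth Optimization, Oracle Complexity

## 1. Introduction

We consider the convex program

$$(NSCP)\begin{cases}\textit{maximize} & c_0(x)\\ \textit{subject to} & c_i(x)\ge 0,\ i=1,\dots,m,\end{cases}$$

where $n,m\ge2$ and the $c_i:\mathbb R^n\to\mathbb R$ are concave and possibly nonsmooth. Two assumptions are always in force.

**A1** Some point satisfies $c_i(x)>0$ for $i=1,\dots,m$.

**A2** The first constraint is spherical. After scaling, $c_1(x)=1-x^Tx$. We write $B$ for the unit ball.

Let $z^*$ be the optimal value. For a *level* $z<z^*$ put $c_i=c_0-z$ for $i=m+1,\dots,2m$, and let $P_z$ be the open set on which $c_1,\dots,c_{2m}$ are positive. The *potential function* is

$$F(x,z)=\sum_{i=1}^{2m}\ln c_i(x)\tag{1.1}$$

on $P_z$, and $-\infty$ elsewhere. Its unique maximizer $w(z)$ is the *center*, and $z\mapsto w(z)$ is the *trajectory of centers*. Let $f(x,z)=F(w(z),z)-F(x,z)$. We call $x$ a *$\nu$-center* at level $z$ if $f(x,z)\le\nu$.

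The method of centers is due to Huard [11]. Renegar [20] showed that it solves linear programs in $O(\sqrt m\ln(1/\epsilon))$ Newton steps, and Nesterov and Nemirovskii [18] extended such bounds to self-concordant barriers. For general convex programs the trajectory can zigzag without end, as Gilbert, Gonzaga and Karas [7] showed; see also Bolte and Pauwels [2]. In response, Mehrotra and Ozevin [15] used a spherical constraint and a curvature assumption to follow it with first order information. Their bound is $O(\rho^{-3}\sqrt m\,|\ln\epsilon|)$ iterations, where $\rho$ depends on the curvature and on the smallest slack. They point out that $\rho^{-3}$ may be exponentially large.

We ask how many evaluations this task really requires. Let $z^0$ be the first level, and put

$$\kappa=\sqrt{m/\nu},\qquad V=\ln\frac{\operatorname{vol}B}{\operatorname{vol}P_{z^0}}.$$

Accuracy $\epsilon$ is measured relative to $z^*-z^0$. There are two answers, depending on where the functions may be evaluated.

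Suppose first that they may be evaluated anywhere. For levels $z^0<\dots<z^K<z^*$ define

$$W=\sum_{k=1}^K\ln\Big(1+\kappa\,\frac{z^k-z^{k-1}}{z^*-z^k}\Big).\tag{1.2}$$

For $\kappa\ge180$ and programs with $V\le n\ln(m/\nu)$, finding a $\nu$-center at each of these levels takes $\Theta(n(W+\ln\kappa))$ evaluations in the worst case (Theorems 4.1 and 5.1). For $\epsilon\le1/2$, the whole trajectory therefore costs $\Theta(n\kappa\ln(1/\epsilon))$. Long steps that halve the gap cost $\Theta(n\ln\kappa\,\ln(1/\epsilon))$, and a single jump costs $\Theta(n\ln(\kappa/\epsilon))$. No curvature or Lipschitz constant enters these bounds.

Suppose next that every evaluation must be made at a $\nu$-center of some level, as the method of [15] is designed to do. We call such a run *$\nu$-confined*. Assume that linearization errors at distance $d$ are at most $\gamma d^p$, where $1\le p\le2$. Start from a $(\nu/2)$-center with smallest slack $\sigma$, and let $\Lambda=\gamma/\sigma$. For $\nu\le1$ and $\epsilon\le1/2$ we give a confined algorithm that uses

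$$O\Big(n\kappa\ln\frac1\epsilon+V+\sqrt m\,\Big(\frac{\Lambda m}{\nu\epsilon}\Big)^{1/p}\Big)\tag{1.3}$$

evaluations (Theorem 4.3). The last term is necessary when $\Lambda\ge60$, $n\ge1+32\ln(m/\nu)$ and $\epsilon\le\nu\le\nu_0$, for an absolute constant $\nu_0$ (Theorem 5.2). In this range, even bounded curvature does not allow a confined method a bound that is polynomial in $\ln(1/\epsilon)$.

The closest earlier results use other oracles or count other things. Tran-Dinh, Kyrillidis and Cevher [21] follow the path of a nonsmooth objective using its proximal operator and a known self-concordant barrier. Vladu [23] uses a gradient oracle for a self-concordant barrier. Hinder and Ye [10] and Hamad and Hinder [9] prove upper bounds polynomial in $1/\epsilon$ for barrier methods that use second derivatives. Allamigeon, Gaubert and Vandame [1] bound from below the number of line segments needed to follow the path of an explicit linear program. In parametric optimization, Giesen et al. [6] and Ndiaye et al. [16] bound the number of points in an approximate solution path, and the factor $\nu^{-1/2}$ is familiar from their work. Liu and Grigas [14] give upper bounds on derivative evaluations for smooth paths.

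In our setting, restarting an optimal cutting plane method at each short step exceeds our first bound by a factor of order $\ln(\kappa/\epsilon)$. The only earlier lower bound we know is the $\Omega(n\ln(1/\epsilon))$ bound for solving the program [17, 3].

Section 2 states the remaining assumptions and the algorithms. Section 3 contains estimates on the potential function, which are used in Section 4 to analyze the algorithms. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2. Basics

**A3** An *evaluation* at $x\in\mathbb R^n$ returns $c_i(x)$ and an arbitrary supergradient $h_i(x)\in\partial c_i(x)$, for all $i=0,\dots,m$.

We count only evaluations, and all constants in $O$, $\Omega$ and $\Theta$ are absolute. The next assumption is used only for confined runs.

**A4** There are known $p\in[1,2]$ and $\gamma$ such that, for $i=0,\dots,m$, all $x,y\in B$ and all $h\in\partial c_i(x)$,

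$$c_i(x)+h^T(y-x)-c_i(y)\le\gamma\|y-x\|^p.$$

Lipschitz functions satisfy A4 with $p=1$. The case $p=2$ is the curvature assumption of [15], imposed here on $B$. For $p>1$, A4 forces differentiability in the interior of $B$. Applying A4 to $c_1$ shows that $\gamma\ge1$.

For levels $z^0<\dots<z^K<z^*$ we write

$$\Delta_k=z^*-z^k,\qquad \delta_k=1-\Delta_k/\Delta_{k-1},\qquad t_k=\ln(\Delta_{k-1}/\Delta_k)\ge\delta_k.$$

Then $W=\sum_k\psi(t_k)$, where $\psi(t)=\ln(1+\kappa(e^t-1))$. For $\kappa\ge1$ the function $\psi$ is concave and increasing with $\psi(0)=0$, so it is subadditive. It also satisfies

$$\max\{t,\ \ln(1+\kappa t)\}\le\psi(t)\le\min\big\{\kappa t,\ t+\ln(1+\kappa\min\{t,1\})\big\}.\tag{2.1}$$

### 2.1 The Algorithms

Let $X\neq\emptyset$ be the set of points evaluated so far. The *model* is the program with $\hat c_1=c_1$ and

$$\hat c_i(x)=\min_{y\in X}\{c_i(y)+h_i(y)^T(x-y)\},\qquad i=0,2,\dots,m.$$

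Its objects carry hats. The model is itself a program (NSCP) satisfying A1 and A2. We have $\hat z^*\ge z^*$ and $\hat F\ge F$, with $\hat F=F$ on $X$. Hence $f(x,z)\le\hat f(x,z)$ for $x\in X$.

**Procedure CENTER$(x,z,\tau)$,** where $x\in X$.

DO WHILE $\hat f(x,z)>\tau$

1. Let $g$ be the centroid of $Q=\{y\mid\hat F(y,z)>F(x,z)+\tau/2\}$.
2. Choose $\theta\in(0,1]$, evaluate at $x^+=x+\theta(g-x)$, and update the model.
3. If $F(x^+,z)>F(x,z)$, let $x\leftarrow x^+$.

LOOP

When $x\notin P_z$, we have $\hat f(x,z)=\infty$ and $Q=\hat P_z$. The point $x$ and the model are kept from one call to the next.

**Algorithm 1 (prescribed levels).** Use $\theta=1$ throughout. Evaluate at $x=0$, call CENTER$(x,z^0,\nu/4)$, and report $x$. For $k=1,\dots,K$, call CENTER$(x,z^k,\nu/4)$ if $\hat f(x,z^k)>\nu$, and in either case report $x$.

**Algorithm 2 (short steps).** Evaluate at a starting point $x=\bar x$. For $k=0,1,\dots$, call CENTER$(x,z^k,\nu/8)$ and let $x^k$ be the result. Stop if $c_0(x^k)-z^k\le\frac\epsilon4(c_0(x^0)-z^0)$. Otherwise let

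$$z^{k+1}=z^k+\frac{c_0(x^k)-z^k}{17\kappa}.$$

Neither algorithm needs $z^*$. The procedure is the center of gravity method of Levin [13] and Newman [19], applied to level sets of a cutting plane model as in [12]. Short moves toward the centroid of an outer approximation appear in Dong et al. [5]. Step lengths chosen from the slacks to preserve feasibility appear in [15, 22]. Our analysis shows that the volume removed at one level need not be removed again at the next.

## 3. Building Blocks for the Complexity Analysis

The results of this section use only A1 and A2, so they also apply to the model.

### 3.1 Preliminaries

Let $\omega(a)=a-1-\ln a$. Differentiation shows that

$$\omega(a)\ge\tfrac12(1-a)^2\quad(0<a\le1),\qquad \omega(a)\ge\tfrac12(1-1/a)^2\quad(a\ge1).\tag{3.1}$$

**Lemma 3.1** *Let $w=w(z)$, let $x$ be feasible with $c_0(x)\ge z$, and put $a_i=c_i(x)/c_i(w)$. Then*

$$\sum_{i=1}^{2m}a_i+\|x-w\|^2\le2m.\tag{3.2}$$

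*If $x\in P_z$, then*

$$f(x,z)\ge\sum_{i=1}^{2m}\omega(a_i)+\|x-w\|^2.\tag{3.3}$$

**Proof.** For $0<t<1$, concavity gives $c_i(w+t(x-w))/c_i(w)\ge1+t(a_i-1)$. For $i=1$ we may add $t(1-t)\|x-w\|^2$ on the right, because $c_1(w)\le1$. The logarithms of the left sides have a nonpositive sum. Dividing by $t$ and letting $t\to0$ gives (3.2). Then (3.3) follows from $f(x,z)=\sum_i\omega(a_i)+2m-\sum_ia_i$. ■

**Corollary 3.1** *We have $c_0(w)-z\ge(z^*-z)/2$. If $f(x,z)\le m/8$, then $c_0(x)-z\ge(c_0(w)-z)/2$.*

**Proof.** Apply (3.2) to an optimal solution for the first claim. For the second, (3.3) gives $\omega(a_{2m})\le1/8$, so $a_{2m}\ge1/2$ by (3.1). ■

Write $S(z,t)=\{x\mid f(x,z)<t\}$, so that $S(z,\infty)=P_z$.

**Lemma 3.2** *For $0<t\le t'<\infty$, $0<\tau\le2m$ and $z\le z'<z^*$:*

*(a) $\operatorname{vol}S(z,t')\le(t'/t)^n\operatorname{vol}S(z,t)$;*

*(b) $\operatorname{vol}P_z\le(4m/\tau)^n\operatorname{vol}S(z,\tau)$;*

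*(c) $\operatorname{vol}P_{z'}\ge\big((z^*-z')/(z^*-z)\big)^n\operatorname{vol}P_z$.*

**Proof.** For (a), shrink $S(z,t')$ toward $w$ by the factor $t/t'$ and use the convexity of $f$. For (b), shrink $P_z$ toward $w$ by the factor $\theta=\tau/(4m)$. On the image each $c_i$ exceeds $(1-\theta)c_i(w)$, so $f<-2m\ln(1-\theta)\le\tau$. For (c), shrink $P_z$ toward an optimal solution by the stated ratio. The image lies in $P_{z'}$. ■

We also use Grünbaum's theorem [8] in the following form. If a convex subset of a bounded open convex set $Q$ misses the centroid of $Q$, then its volume is at most $(1-1/e)\operatorname{vol}Q$.

### 3.2 Changing the Level

Part (b) below is a version of Lemma 4.5 of [15]. Part (a) is the reverse estimate, which lets us carry information from one level to the next.

**Lemma 3.3** *Let $0\le z^+-z\le\delta(z^*-z)$, where $\delta\le1/8$.*

*(a) For $x\in P_{z^+}$ we have $\sqrt{f(x,z)}\le\sqrt{f(x,z^+)}+4\delta\sqrt m$.*

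*(b) If $f(x,z)\le m/8$, then $\sqrt{f(x,z^+)}\le\sqrt{f(x,z)}+6\delta\sqrt m$.*

**Proof.** Put $w=w(z)$, $f=f(x,z)$,

$$a=\frac{c_0(x)-z}{c_0(w)-z},\qquad \eta=\frac{z^+-z}{c_0(w)-z}.$$

By Corollary 3.1, $\eta\le2\delta\le1/4$, so $w\in P_{z^+}$. For $x\in P_{z^+}$,

$$F(w,z^+)-F(x,z^+)=f+m\ln\frac{1-\eta}{1-\eta/a}.\tag{3.4}$$

By (3.1) and (3.3), both $1-a$ and $1-1/a$ are at most $\sqrt{2f/m}$. Therefore

$$m\ln\frac{1-\eta/a}{1-\eta}\le\frac{m\eta}{1-\eta}\Big(1-\frac1a\Big)\le4\delta\sqrt{mf},$$

and so

$$f(x,z^+)\ge F(w,z^+)-F(x,z^+)\ge f-4\delta\sqrt{mf}.\tag{3.5}$$

If $\sqrt f\ge4\delta\sqrt m$, the right side is at least $(\sqrt f-4\delta\sqrt m)^2$. This proves (a). The right side is always at least $-4\delta^2m$, so taking $x=w(z^+)$ gives

$$f(w,z^+)\le4\delta^2m.\tag{3.6}$$

Now let $f\le m/8$. Then $a\ge1/2>\eta$, so $x\in P_{z^+}$. The logarithm in (3.4) is at most $\eta(1-a)/(a-\eta)\le8\delta\sqrt{2f/m}$. Adding (3.4) and (3.6) gives

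$$f(x,z^+)\le f+12\delta\sqrt{mf}+4\delta^2m,$$

which proves (b). ■

**Remark.** By (3.3) and (3.6), $\|w(z^+)-w(z)\|\le2\delta\sqrt m$. With a spherical constraint, the trajectory down to relative accuracy $\epsilon$ thus has length at most $2\sqrt m\ln(1/\epsilon)$, however much it zigzags.

## 4. Analysis of the Algorithms

Within one call of CENTER the sets $Q$ decrease. Call an iteration a *cut* if its centroid $g$ does not belong to the set $Q$ formed with the updated model and point. When $\theta=1$ every iteration is a cut, since afterwards $\hat F(g,z)=F(g,z)\le F(x,z)$.

**Lemma 4.1** *Let $0<\tau\le m/8$. Each call of CENTER makes finitely many cuts. Suppose that successive calls with tolerance $\tau$ at levels $z^0<\dots<z^K<z^*$ terminate. Then their total number of cuts is*

$$O\Big(V+n\ln\frac m\tau+n\sum_{k=1}^K\Big[1+t_k+\ln\big(1+\delta_k\sqrt{m/\tau}\big)\Big]\Big).$$

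**Proof.** In any iteration $Q=\hat S(z,b-\tau/2)$, where $b=\hat f(x,z)>\tau$. By Lemma 3.2(b), $\operatorname{vol}Q\ge(\tau/(8m))^n\operatorname{vol}P_z$. Each cut multiplies $\operatorname{vol}Q$ by at most $1-1/e$, which proves the first claim.

Let $T_k$ be the number of cuts in call $k$, and let $v_k$ be the volume of $\hat S(z^k,\tau)$ at its end. With the point and model at its beginning, define

$$S_k=\hat S\big(z^k,\max\{\tau,\hat f(x,z^k)\}\big).$$

We claim that

$$v_k\le4^n(1-1/e)^{T_k-1}\operatorname{vol}S_k.\tag{4.1}$$

This is clear if the call makes no iteration. Otherwise consider the point, the model and the value $b$ at the beginning of its last iteration. The final model is no larger than this one, and its maximum potential is at least $F(x,z^k)$. So the final set $\hat S(z^k,\tau)$ lies in the present set $\hat S(z^k,b+\tau)$.

Since $b+\tau\le4(b-\tau/2)$, Lemma 3.2(a) gives $v_k\le4^n\operatorname{vol}Q$. This also holds for $b=\infty$. The first set $Q$ of the call lies in $S_k$, and at least $T_k-1$ cuts precede the last iteration. This proves (4.1).

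We have $S_0\subset B$. For $k\ge1$ we claim that

$$\operatorname{vol}S_k\le\big(1+16\delta_k\sqrt{m/\tau}\big)^{2n}v_{k-1}.\tag{4.2}$$

If $\delta_k\le1/8$, apply Lemma 3.3 to the model, which is allowed because $\hat z^*\ge z^*$. As $\hat f(x,z^{k-1})\le\tau$, part (b) followed by part (a) gives

$$S_k\subset\hat S\big(z^k,(\sqrt\tau+6\delta_k\sqrt m)^2\big)\subset\hat S\big(z^{k-1},(\sqrt\tau+10\delta_k\sqrt m)^2\big).$$

Now Lemma 3.2(a) gives (4.2). If $\delta_k>1/8$, then (4.2) follows from $S_k\subset\hat P_{z^{k-1}}$ and Lemma 3.2(b).

Finally, Lemma 3.2(b) for the model and Lemma 3.2(c) for the true program give

$$v_K\ge\Big(\frac{\tau\Delta_K}{4m\Delta_0}\Big)^n\operatorname{vol}P_{z^0}.$$

Chain (4.1) and (4.2) over all $k$, compare with this bound, and take logarithms. ■

**Theorem 4.1** *Assume A1–A3 and let $0<\nu\le m/2$. Algorithm 1 reports a $\nu$-center at each of the levels $z^0<\dots<z^K<z^*$, using $O(n(W+\ln\kappa)+V)$ evaluations.*

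**Proof.** Every iteration is a cut, so all calls terminate. The reported points are $\nu$-centers because $f\le\hat f$ on $X$.

Consider two consecutive levels at which CENTER is actually called, and define $\delta$ and $t$ for this pair as in Section 2. If $\delta\le1/(12\kappa)$, Lemma 3.3(b) for the model would give $\hat f\le\nu$ at the second level, and no call would be made. Hence $\delta>1/(12\kappa)$.

By (2.1), each of $1$, $t$ and $\ln(1+2\kappa\delta)$ is then $O(\psi(t))$. By subadditivity these values $\psi(t)$ sum to at most $W$. Apply Lemma 4.1 with $\tau=\nu/4$. ■

**Lemma 4.2** *Let $0<\nu\le m/2$ and $0<\epsilon\le1/2$. Run Algorithm 2 with any rule for $\theta$ under which the calls terminate. Then:*

*(a) $1/(68\kappa)\le\delta_k\le1/(17\kappa)$ for $k\ge1$.*

*(b) At the end of each call $k$ but the last, $\hat f(x^k,z)\le\nu/2$ for all $z\in[z^k,z^{k+1}]$.*

*(c) The algorithm stops at an index $K=O(\kappa\ln(1/\epsilon))$, with $\epsilon/17\le\Delta_K/\Delta_0\le\epsilon$.*

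*(d) The number of cuts is $O(n\kappa\ln(1/\epsilon)+V)$.*

**Proof.** Corollary 3.1 gives $\Delta_k/4\le c_0(x^k)-z^k\le\Delta_k$, which proves (a). Part (b) follows from Lemma 3.3(b) for the model, since $6\sqrt m/(17\kappa)\le\sqrt{\nu/8}$.

By (a) the gaps tend to zero, so the algorithm stops. The stopping test gives $\Delta_K\le\epsilon\Delta_0$, and its failure at $K-1$ gives $\Delta_{K-1}>\epsilon\Delta_0/16$. With (a), this proves (c). Part (d) follows from Lemma 4.1. ■

Taking $\theta=1$ gives the following result at once.

**Theorem 4.2** *Assume A1–A3, $0<\nu\le m/2$ and $0<\epsilon\le1/2$. From any starting point, Algorithm 2 with $\theta=1$ provides a $\nu$-center for every level $z\in[z^0,z^*-\epsilon\Delta_0]$, using $O(n\kappa\ln(1/\epsilon)+V)$ evaluations.*

For a confined run we use the step rule

$$\theta=\min\Big\{\frac12,\ \frac{1}{\|g-x\|}\Big(\frac{\nu}{8\Gamma}\Big)^{1/p}\Big\},\qquad\Gamma=\gamma\sum_{i=1}^{2m}\frac1{c_i(x)}.\tag{4.3}$$

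**Lemma 4.3** *Assume A4 and $\nu\le1$. If $x\in P_z$ and $\theta$ is given by (4.3), then $F(x^+,z)\ge F(x,z)-\nu/2$. If the iteration is not a cut, then $F(x^+,z)>F(x,z)+\theta\tau/2$.*

**Proof.** With the model before the update, put $b_i=(1-\theta)c_i(x)+\theta\hat c_i(g)$. Since $g\in Q$, we have $b_i\ge c_i(x)/2$. Since $\hat c_i(g)\le c_i(x)+h_i(x)^T(g-x)$, A4 gives

$$c_i(x^+)\ge b_i(1-r_i),\qquad r_i=\gamma\|x^+-x\|^p/b_i.$$

By (4.3), $\sum_ir_i\le\nu/4$. Using $\ln(1-r_i)\ge-2r_i$ and the concavity of the logarithm,

$$F(x^+,z)\ge(1-\theta)F(x,z)+\theta\hat F(g,z)-\nu/2\ge F(x,z)-\nu/2.$$

If the iteration is not a cut, the updated model has $\hat F(g,z)>F(x,z)+\tau/2$. The updated $\hat F$ is concave and agrees with $F$ at $x$ and $x^+$. This gives the second claim. ■

**Theorem 4.3** *Assume A1–A4, $0<\nu\le1$ and $0<\epsilon\le1/2$. Let $f(\bar x,z^0)\le\nu/2$, let $\sigma=\min_{1\le i\le2m}c_i(\bar x)$ at level $z^0$, and let $\Lambda=\gamma/\sigma$. Then Algorithm 2 with the rule (4.3) is $\nu$-confined. It provides a $\nu$-center for every $z\in[z^0,z^*-\epsilon\Delta_0]$, and ends at an evaluated point with $z^*-c_0(x)\le\epsilon\Delta_0$. Its number of evaluations is bounded by (1.3).*

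**Proof.** Each call starts with $f(x,z^k)\le\nu/2$, by assumption or by Lemma 4.2(b), and keeps this property. By Lemma 4.3 every evaluation point is a $\nu$-center.

We next bound $\Gamma$ in call $k$. Let $\epsilon_k=\Delta_k/\Delta_0$, and let $x^*$ be optimal. At $x^*+\epsilon_k(\bar x-x^*)$ all $2m$ slacks for level $z^k$ are at least $\epsilon_k\sigma$. So (3.2) gives

$$\sum_i\frac1{c_i(w(z^k))}\le\frac{2m}{\epsilon_k\sigma}.$$

As $f(x,z^k)\le1/2$, (3.3) gives $c_i(x)\ge e^{-3/2}c_i(w(z^k))$. Hence $\Gamma\le10\Lambda m/\epsilon_k$, and

$$1/\theta\le2+U_k\|g-x\|,\qquad U_k=\big(80\Lambda m/(\nu\epsilon_k)\big)^{1/p}.$$

In call $0$ we have $\|g-x\|\le2$. In later calls $\hat f(g,z^k)\le\hat f(x,z^k)\le\nu/2$, so (3.3) for the model gives $\|g-x\|\le\sqrt{2\nu}$.

The potential rises by at most $\nu/2=4\tau$ in a call. By Lemma 4.3, the values of $\theta$ in the iterations that are not cuts sum to at most $8$ in each call. Thus every call terminates, and the total number of these iterations is

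$$O\Big(K+U_0+\sqrt\nu\sum_{k=1}^KU_k\Big).$$

By Lemma 4.2(a), the sum is $O(\kappa U_K)$. Since $\kappa\sqrt\nu=\sqrt m$, parts (c) and (d) of that lemma complete the proof. ■

## 5. Lower Bounds

Write $x=(u,y)\in\mathbb R^{n-1}\times\mathbb R$. All programs in this section have the form

$$c_0=-\phi(u,y),\qquad c_1=1-\|u\|^2-y^2,\qquad c_2=\dots=c_m=y,\tag{5.1}$$

with $\phi$ convex. They satisfy A1 and A2. Repeating a constraint to control the path is a device known from linear programming [4].

### 5.1 Unrestricted Evaluations

We start from the nested cubes of Nemirovsky and Yudin [17] and the string guessing argument of Braun, Guzmán and Pokutta [3]. The next two lemmas give these in the form we need.

For sign vectors $s_1,\dots,s_M\in\{\pm1\}^{n-1}$ and $l=0,\dots,M$, define

$$\xi_l=\sum_{j=1}^l4^{-j}s_j,\qquad G_l(v)=\frac{4^{-l}}{100}\Big(\|v-\xi_l\|_\infty-\frac{4^{-l}}2\Big).\tag{5.2}$$

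To *guess* signs will mean to name values for them one at a time, learning each outcome, and to stop no later than the first wrong guess.

**Lemma 5.1**

*(a) $G_l(\xi_M)<0$ for all $l$.*

*(b) If $\|v-\xi_j\|_\infty\ge4^{-j}$, then $G_l(v)<G_j(v)$ for all $l>j$.*

*(c) If $\|v-\xi_{l-1}\|_\infty<4^{1-l}$, then $G_l(v)<(0.22\cdot4^{-l})^2$.*

*(d) For each $v$, at most one choice of $s_1,\dots,s_M$ gives $G_M(v)<16^{-M}/200$.*

*(e) Given $v$ and $\xi_{l-1}$, the value and a subgradient of $G_l$ at $v$ can be found by guessing entries of $s_l$. Either all entries are guessed correctly, or $\|v-\xi_l\|_\infty\ge4^{-l}$.*

**Proof.** For $l\ge j$ we have $\|\xi_l-\xi_j\|_\infty\le4^{-j}/3$, which gives (a). If $D=\|v-\xi_j\|_\infty\ge4^{-j}$ and $l>j$, then

$$100\,G_l(v)\le4^{-j}D/3<4^{-j}D/2\le100\,G_j(v).$$

This is (b). In (c) we have $\|v-\xi_l\|_\infty<5\cdot4^{-l}$, so $G_l(v)<0.045\cdot16^{-l}$.

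The inequality in (d) means that $\|v-\xi_M\|_\infty<4^{-M}$. Different choices of signs give different vectors $4^M\xi_M$, and these have odd integer entries. This proves (d).

For (e), let $d=v-\xi_{l-1}$. Take the coordinates in order of decreasing $|d_j|$, and guess that $s_{l,j}$ is the sign of $d_j$, with $+1$ for zero. At a wrong guess, $|d_j-4^{-l}s_{l,j}|=|d_j|+4^{-l}$, and no later coordinate can exceed this. So the norm and a coordinate attaining it are known. ■

**Lemma 5.2** *Let a program depend on $L$ independent uniform signs. Suppose that each evaluation can be answered by guessing signs, and that a correct output determines all the signs. Then an algorithm that makes fewer than $L/2$ evaluations is correct with probability at most $1/2$.*

**Proof.** Fix the algorithm's random bits. Record whether each sign is guessed correctly the first time it is guessed. For the signs never guessed, use the values decoded from the output as guesses, with arbitrary values if decoding fails. The record consists of $L$ independent fair coins. Each evaluation contributes at most one wrong guess, and a correct output contributes none. Correctness therefore requires fewer than $L/2$ wrong guesses, which has probability at most $1/2$. ■

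We now place one family of cubes at each level. Nearby levels share their large cubes, and no evaluation involves two independent cubes of the same size.

**Theorem 5.1** *Let $\kappa\ge180$, and fix real numbers $z^0<\dots<z^K<z^*$. Consider the programs satisfying A1–A3 that have optimal value $z^*$ and $V\le n\ln(m/\nu)$. Suppose that a randomized algorithm makes at most $T$ evaluations and, on each of these programs, reports $\nu$-centers at all the levels with probability greater than $1/2$. Then $T=\Omega(n(W+\ln\kappa))$.*

**Proof.** Put $R=1/(\kappa\sqrt n)$ and $M=\lfloor\log_4(\kappa/45)\rfloor\ge1$. Shifting and scaling the objective and the levels together does not change $f$. So we may assume that $z^*=0$ and $\Delta_0=R^2$. Let $t_*=\ln(\Delta_0/\Delta_K)$.

*Thinning and clustering the levels.* Keep $z^0$. Keep each later level whose gap is at most $\exp(-4^{-M})$ times the last kept gap. From now on $k$ indexes the kept levels, so that $t_k\ge4^{-M}$. The numbers $W$ and $t_*$ retain their original values.

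For $l=1,\dots,M$, split the indices into *$l$-clusters* by separating $k-1$ from $k$ whenever $t_k\ge4^{-l}$. These partitions become finer as $l$ grows. The total number of clusters, summed over $l$, is

$$J=M+\sum_{k\ge1}j_k,\qquad j_k=\#\{1\le l\le M\mid t_k\ge4^{-l}\}\ge1.$$

We have $\min\{t_k,1\}\le4^{j_k-M}$ and $\kappa<180\cdot4^M$. So (2.1) gives $\psi(t_k)\le t_k+O(j_k)$.

The original steps into a run of discarded levels contribute at most $\kappa4^{-M}<180$ to $W$. The original step into the kept level $k$ contributes at most $\psi(t_k)$. Hence

$$W+\ln\kappa=O(J+t_*).\tag{5.3}$$

*The program.* Give each $l$-cluster, for each $l$, an independent uniform sign vector. The clusters containing $k$ supply a sequence of $M$ sign vectors, which defines $\xi_{k,l}$ and $G_{k,l}$ by (5.2). For $l\ge1$ these depend only on the $l$-cluster of $k$, and for $l=0$ they involve no signs. Let

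$$y_k=\sqrt{\frac{(m-1)\Delta_k}{3m-1}},\qquad\text{so that}\quad\Delta_k/5\le y_k^2\le\Delta_k/3,$$

and define

$$\phi(u,y)=\max\Big\{y^2,\ \max_{k,l}\big[y^2-(y-y_k)^2+y_k^2\,G_{k,l}(u/R)\big]\Big\}.\tag{5.4}$$

This function is convex, because $y^2-(y-y_k)^2$ is affine.

*Answering an evaluation.* Let $v=u/R$. For $l\ge1$, call $k$ *$l$-close* if $|y/y_k-1|<0.22\cdot4^{-l}$. Such an index has $|\ln(y/y_k)|<4^{-l}/4$. Two $l$-close indices therefore satisfy $|\ln(\Delta_k/\Delta_{k'})|<4^{-l}$, and lie in the same $l$-cluster.

By Lemma 5.1(b) and (c), a term $(k,l)$ with $l\ge1$ can attain the maximum in (5.4) only if

$$k\text{ is }l\text{-close}\quad\text{and}\quad\|v-\xi_{k,j}\|_\infty<4^{-j}\ \text{ for all }j<l.\tag{5.5}$$

For $l=1,2,\dots$, apply Lemma 5.1(e) to the one cluster that contains the indices satisfying (5.5), and stop when there are none. The vector $\xi_{k,l-1}$ is known from the preceding steps. After a wrong guess, (5.5) fails for every larger $l$. This finds $\phi(u,y)$ and a subgradient of a maximal term, with at most one wrong guess.

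By (5.5) and Lemma 5.1(a), we also have

$$\phi(0,0)=0,\qquad\phi(R\xi_{k,M},y_k)=y_k^2.\tag{5.6}$$

Thus the optimal value is $0$. The set $P_{z^0}$ contains the box $[-R,R]^{n-1}\times(0,R/2)$, of volume at least $R^n$. Since $\operatorname{vol}B\le(5/\sqrt n)^n$, we have $V\le n\ln(5\kappa)\le n\ln(m/\nu)$.

*The centers determine the signs.* The function

$$E(y)=m\ln(\Delta_k-y^2)+(m-1)\ln y$$

is maximized at $y_k$, and $E''\le-2m/\Delta_k$. The point $(R\xi_{k,M},y_k)$ has squared norm at most $nR^2/2=\nu/(2m)$. By (5.6), its potential at level $z^k$ is at least $E(y_k)-\nu$. Every $\nu$-center $(u,y)$ at that level therefore satisfies

$$\begin{aligned}E(y_k)-2\nu&\le E(y)-\frac m{\Delta_k}\big(\phi(u,y)-y^2\big)\\&\le E(y_k)-\frac m{\Delta_k}\big((y-y_k)^2+\phi(u,y)-y^2\big)\\&\le E(y_k)-\frac{my_k^2}{\Delta_k}\,G_{k,M}(u/R).\end{aligned}$$

So $G_{k,M}(u/R)\le10/\kappa^2<16^{-M}/200$. By Lemma 5.1(d), a correct output determines all $(n-1)J$ signs. Lemma 5.2 gives $T\ge(n-1)J/2$.

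*The term $t_*$.* Let $M'$ be the largest integer with $200\cdot16^{M'}\le e^{t_*}$. If $M'<1$, then $t_*=O(1)$ and (5.3) finishes the proof. Otherwise take a single sequence of $M'$ random sign vectors, and let

$$\phi(u,y)=R^2\max\{0,\ G_0(u/R),\dots,G_{M'}(u/R)\}.$$

Again the optimal value is $0$ and $P_{z^0}$ contains the same box. Evaluations can be answered by guessing, by Lemma 5.1(b) and (e). Any point of the last original level set has $G_{M'}(u/R)<e^{-t_*}$, so it determines the signs. Hence $T\ge(n-1)M'/2=\Omega(nt_*)$. Together with (5.3), this proves the theorem. ■

**Corollary 5.1** *Let $\kappa\ge180$ and $0<\epsilon\le1/2$. For programs satisfying A1–A3 with $V\le n\ln(m/\nu)$, providing a $\nu$-center for every $z\in[z^0,z^*-\epsilon\Delta_0]$ takes $\Theta(n\kappa\ln(1/\epsilon))$ evaluations in the worst case.*

**Proof.** The upper bound is Theorem 4.2. For the lower bound, subdivide the interval so that all $t_k\le1/\kappa$. Then $\psi(t_k)\ge\kappa t_k/2$ by (2.1), and Theorem 5.1 applies. ■

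**Remark.** When $n\ge2m$, Theorem 5.1 needs no repeated constraints. Use $m-1$ distinct nonnegative variables, let $y$ be their mean, and let $u$ consist of the other variables. Their logarithms sum to at most $(m-1)\ln y$, with equality when they coincide. The same proof then applies.

### 5.2 Confined Evaluations

We now build a smooth program whose trajectory zigzags, in the spirit of [7], with each excursion in a new direction. A confined algorithm must make every excursion in small steps, because the objective might deteriorate just beyond the points it has seen.

Let $A$ be a sufficiently large absolute constant, and let $\nu_0$ be sufficiently small in terms of $A$. Assume that

$$0<\epsilon\le\nu\le\nu_0,\qquad n\ge1+32\ln(m/\nu),\qquad\Lambda\ge60,\qquad1\le p\le2.\tag{5.7}$$

In particular $\kappa\ge A$. In this subsection put

$$\eta=\sqrt\epsilon,\qquad R=4\sqrt\nu,\qquad N=\lfloor\kappa/A\rfloor,\qquad\lambda=\frac{A\eta^2}{\kappa^2R}.$$

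Choose unit vectors $e_1,\dots,e_N\in\mathbb R^{n-1}$ with $e_j^Te_k\le1/4$ for $j\ne k$. They exist because, by Hoeffding's inequality, two random normalized sign vectors violate this with probability at most $e^{-(n-1)/32}\le\kappa^{-2}$.

Partition $[\eta,2\eta)$ into $N$ equal intervals $I_k$. Let $[Y_k-a,Y_k]$ be the middle third of $I_k$, so that $a\ge A\eta/(3\kappa)$. Let $\chi_k$ be a rescaled copy of one fixed smooth bump with values in $[0,1]$, supported in the interior of $I_k$ and equal to $1$ on its middle third. Define

$$\xi(y)=R\sum_k\chi_k(y)e_k,\qquad q(v)=\sqrt{R^2+\|v\|^2}-R,$$

$$\phi_0(u,y)=y^2+\lambda\,q(u-\xi(y)).$$

Our family consists of the programs (5.1) with $z^0=-1/4$ and

$$\phi=\phi_0+\beta\max\{\ell,0\}^p,\qquad\beta=\Lambda/60.\tag{5.8}$$

Here $\ell$ is any affine function that is nonincreasing in $y$, with $\|\nabla\ell\|\le2$ and $\ell(\bar x)\le0$. The point $\bar x$ is the center at level $z^0$ for $\ell=0$. Wherever $\ell\le0$, an evaluation returns the same answer as for $\phi_0$.

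**Lemma 5.3** *Each $\phi$ in (5.8) is convex, and its program satisfies A4 with $\gamma=10\beta$. Moreover $w(z^0)=\bar x$, $\gamma/\sigma\le\Lambda$ and $V=O(n)$.*

**Proof.** We have $\|\nabla q\|\le1$ and $0\preceq\nabla^2q\preceq I/R$. Also $\|\xi'\|=O(RN/\eta)$ and $\|\xi''\|=O(RN^2/\eta^2)$. For large $A$, each of $\lambda\|\xi''\|$, $\lambda\|\xi'\|^2/R$ and $\lambda/R$ is therefore at most $1$. The second derivative of $\phi_0$ in a direction $(v,t)$ is

$$2t^2-\lambda t^2\nabla q^T\xi''+\lambda(v-t\xi')^T\nabla^2q\,(v-t\xi').$$

It lies between $0$ and $5\|(v,t)\|^2$. On $B$, the linearization error of $\phi_0$ at distance $d$ is thus at most $5d^p$. That of $\max\{\ell,0\}^p$ is at most $(2d)^p$, and that of $c_1$ is at most $2d^p$. This gives convexity and A4.

The potential at level $z^0$ is at most

$$m\ln(1/4-y^2)+(m-1)\ln y+\ln(1-y^2).$$

The maximizer $\bar y$ of this expression satisfies

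$$\frac{m-1}{\bar y^2}=\frac{2m}{1/4-\bar y^2}+\frac2{1-\bar y^2},$$

so $1/28\le\bar y^2\le1/12$. Since $\bar y>2\eta$, the bound is attained at $\bar x=(0,\bar y)$ for every program in the family. All slacks there are at least $1/6$, so $\gamma/\sigma\le\Lambda$. Finally, $P_{z^0}$ contains every point within distance $1/10$ of $\bar x$ at which $\ell\le0$. This includes half a ball, so $V=O(n)$. ■

**Lemma 5.4** *Let $(u,y)$ be a $\nu$-center, at any level, of a program in the family.*

*(a) Suppose that $y\le2\eta$, and that either $\ell\equiv0$ or $\|u\|\le3R$. Then, for every $\|u'\|\le3R$,*

$$\phi(u,y)-\phi(u',y)\le10^5\eta^2/\kappa^2.$$

*(b) If $\ell\equiv0$, then $\|u-\xi(y)\|\le R/4$.*

**Proof.** (a) Let $z$ be the level and $\zeta=-z-\phi(u,y)$ the objective slack. Put $\tilde u=0$ if $\ell\equiv0$, and $\tilde u=u$ otherwise. Since $\lambda R\le\eta^2$ and $\ell$ is nonincreasing in $y$,

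$$\phi(\tilde u,2y)-\phi(u,y)\le17\eta^2.$$

If $\zeta\ge100\eta^2$, moving to $(\tilde u,2y)$ would raise the potential by at least

$$m\ln0.83+(m-1)\ln2+\ln(1-10R^2)\ge0.3+\ln(1-10R^2)>\nu.$$

Hence $\zeta<100\eta^2$.

Now suppose that $D=\phi(u,y)-\phi(u',y)$ is positive. Moving to $(u',y)$ lowers $\ln c_1$ by at most $2\|u'\|^2\le288\nu$. Therefore $\ln(1+D/\zeta)\le289/\kappa^2\le1$, and $D\le578\zeta/\kappa^2$. This proves (a).

(b) If $\xi(y)=0$, moving to $(0,y)$ raises the potential by at least $\|u\|^2$. So $\|u\|\le\sqrt\nu=R/4$. Otherwise $y\le2\eta$, and (a) with $u'=\xi(y)$ gives $q(u-\xi(y))\le10^5R/A$. For large $A$ this implies the claim. ■

**Theorem 5.2** *Assume (5.7). Suppose that a randomized algorithm, given $\bar x$ and $z^0$, does the following with probability at least $3/4$ on each program of the family (5.8). Its run is $\nu$-confined, and one of its first $T$ evaluation points satisfies $z^*-c_0(x)\le\epsilon(z^*-z^0)$. Then*

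$$T=\Omega\Big(\sqrt m\,\Big(\frac{\Lambda m}{\nu\epsilon}\Big)^{1/p}\Big).$$

**Proof.** Fix $k\le N$ and $b\in[R/2,3R/4)$. The functions

$$\ell_1=Y_k-y+\frac a{5R}\Big(e_k^Tu-\frac{5R}4\Big),\qquad\ell_2=e_k^Tu-b$$

are admissible in (5.8). Run the algorithm with the same random bits on the programs given by $\ell=0$, $\ell_1$ and $\ell_2$. With probability at least $1/4$, all three runs have the stated properties. Assume this, and follow the run for $\ell=0$.

By Lemma 5.4(b), all its points have $\|u\|\le5R/4$. Its optimal value is $0$, so within $T$ evaluations it reaches a point with $y\le\eta/2$.

*The run visits the middle third of $I_k$.* Let $(u,y)$ be its first point with $y<Y_k$. At all earlier points $\ell_1\le0$. The run for $\ell_1$ therefore also evaluates at $(u,y)$, and this point is a $\nu$-center of that program.

Suppose that $y<Y_k-a$. Then $\ell_1(u,y)\ge a/2$. Replacing $u$ by $u-Re_k$ lowers $\ell_1$ by $a/5$. It thus lowers the last term of (5.8) by at least $(a/5)^p\ge a^2/25$, while it raises $\phi_0$ by at most $\lambda R$. Lemma 5.4(a) gives

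$$a^2/25\le(A+10^5)\eta^2/\kappa^2\le2A\eta^2/\kappa^2.$$

For large $A$ this contradicts $a\ge A\eta/(3\kappa)$. Hence $\xi(y)=Re_k$, and Lemma 5.4(b) gives $e_k^Tu\ge3R/4>b$.

*The run crosses $b$ by a small amount.* Now let $(u,y)$ be its first point with $e_k^Tu>b$. This point is among the first $T$, and the run for $\ell_2$ also evaluates there. Lemma 5.4(b) gives $e_k^T\xi(y)>R/4$, so $y\in I_k$.

Put $D=e_k^Tu-b\le R$, and replace $u$ by $u-De_k$. Lemma 5.4(a) for $\ell_2$ gives $\beta D^p\le2A\eta^2/\kappa^2$. That is,

$$D\le d:=\Big(\frac{120A\,\nu\epsilon}{\Lambda m}\Big)^{1/p}.$$

*Counting.* For every $k$ and $b$, with probability at least $1/4$, one of the first $T$ points of the run for $\ell=0$ has $y\in I_k$ and $b<e_k^Tu\le b+d$. A single point has this property for at most one $k$, and for a set of values $b$ of length at most $d$. Summing over $k$ and integrating over $b$ gives

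$$Td\ge\frac{NR}{16}\ge\frac{\sqrt m}{8A}.$$

This proves the theorem. ■

The last term of (1.3) is at least $\kappa\sqrt{m/\epsilon}$. So it dominates when $V=O(n)$ and $n\ln(1/\epsilon)\le\sqrt{m/\epsilon}$. Under these conditions and (5.7), Theorems 4.3 and 5.2 agree up to an absolute constant, in their dependence on each of $m$, $\nu$, $\epsilon$ and $\Lambda$.

## 6. Conclusions

The trajectory of centers of any convex program satisfying A1 and A2 can be followed at a linear rate without smoothness. After a start-up cost, a short step takes $O(n)$ evaluations on average, and Corollary 5.1 shows that this cannot be improved. The situation changes when the evaluations must stay near the trajectory. In the range of Theorem 5.2, and for small $\epsilon$, the optimal dependence on the accuracy is $1/\epsilon$ for Lipschitz functions and $1/\sqrt\epsilon$ for functions of bounded curvature.

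We have not bounded the arithmetic cost of the algorithms, which use exact centroids. We have also not determined the confined complexity in fixed dimension, or when the first term of (1.3) dominates. Finally, the programs of Theorem 5.1 are nonsmooth, and we leave open whether its bound persists under A4 with $p=2$ and bounded $\gamma$.
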